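\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\rd}{\mathsf{rd}}
\newcommand{\real}{\mathsf{real}}
\newcommand{\sdpl}{\mathsf{SDPL}}
\newcommand{\Grad}{\mathsf{Grad}}
\newcommand{\den}[1]{\llbracket #1 \rrbracket}
\newcommand{\pto}{\rightharpoonup}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{The cost of nested reverse differentiation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an exact evaluator for Abadi and Plotkin's first-order differential programming language, in which reverse derivatives may be nested arbitrarily. A primitive executed under $j\geq 1$ derivatives gives rise to $2^j$ calls, each to the primitive or its first reverse derivative, on power series truncated to $j$ terms. For elementary primitives and unit-cost real arithmetic, a run of size $S$ and nesting depth $k\ge 2$ takes time $O(2^k k\log k\cdot S)$ and memory $O(kS)$, in any dimension. For black-box primitives in high dimension the number of calls is exactly optimal in the worst case, even against randomized and approximate algorithms. Subtraction-free evaluators, which include those obtained by rewriting with the axioms of a reverse differential category, need time $\Omega(3^kS)$ in the worst case.
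\end{abstract}

\section{Introduction}

Once differentiation is a construct of a programming language, it can be applied to code that already contains it. In meta-learning, for instance, a loss is differentiated through a training loop whose steps are themselves gradient computations \cite{maml}. The cost of a single reverse derivative is well understood: it is a constant multiple of the cost of the function, whatever the number of variables \cite{baur-strassen,griewank-walther}. The usual way to handle $k$ nested derivatives is to apply this fact $k$ times. Since the product rule turns one multiplication into three, each multiplication becomes $3^k$ of them, and the stored data also grows exponentially in $k$. How much of this is necessary?

Two pieces of earlier work make the question precise. Abadi and Plotkin \cite{abadi-plotkin} defined a first-order language with conditionals, recursion and freely nested reverse derivatives, and proved that its operational semantics agrees with calculus. Cruttwell, Gallagher and Pronk \cite{cgp} interpreted this language in reverse differential restriction categories. They noticed that the two axioms about repeated derivatives, \textbf{[RD.6]} and \textbf{[RD.7]}, play no part in soundness, and proposed using them to make evaluation faster. In particular they left open whether an evaluator built on the symmetry of mixed partial derivatives and the Fa\`a di Bruno formula would be more efficient.

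Here we show that symmetry, combined with subtraction, lowers the overhead in time from $3^k$ to $2^k$ up to a factor $O(k\log k)$, and lowers the overhead in memory to $O(k)$. These bounds are for elementary primitives and unit-cost real arithmetic (Theorem \ref{thm:main}). They hold for every terminating program of the language and do not depend on the dimensions of the variables. For an arbitrary smooth primitive, one application under $j$ derivatives costs $2^j$ calls on truncated power series, and no iterated reverse derivative of the primitive is ever called.

The evaluator is developed in Sections \ref{sec:traces} and \ref{sec:eval}. A reverse derivative paired with the value of its function is a gradient, so its Jacobian is symmetric. To propagate a cotangent backwards through an inner derivative, it is therefore enough to run that derivative a second time at a displaced point and subtract. We take the step of this finite difference to be a formal variable $\eps$, and use the \emph{same} variable at every level. The inner levels then make errors of the same order as the quantities that the outer levels extract. These errors cancel, and one more coefficient per level is enough to make the final answer exact.

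Section \ref{sec:lower} shows that the count of calls cannot be improved. For any prescribed depths of the applications of a black-box primitive, there is a program, in sufficiently high dimension, on which a randomized algorithm that saves even one call does essentially no better than answering $0$ (Theorem \ref{thm:lower}). In Section \ref{sec:axioms} we return to the proposals of \cite{cgp}. No rewriting by the axioms can bring the worst-case overhead below a constant times $3^k$, because the axioms never subtract (Theorem \ref{thm:monotone}). For the higher chain rule, written as a linear combination of derivative calls, we show that reaching base $2$ requires both subtraction and symmetry (Proposition \ref{prop:faa}).

The ingredients have a history. It is well known that a reverse derivative of a gradient may be replaced by a forward one \cite{christianson,pearlmutter,griewank-walther}, and a difference of two gradients is a standard approximation to a Hessian--vector product, used for example in \cite{darts}. Making an approximate algorithm exact by means of a formal parameter goes back to Bini \cite{bini}. Base $2$ is also known for forward derivatives. A mixed derivative of a derivative-free program, in directions given in advance, can be interpolated from univariate Taylor series \cite{guw}, and such series can be combined with one reverse sweep \cite{walter}. Multiplication of $k$-fold dual numbers is subset convolution, which takes $O(2^kk^2)$ operations \cite{bhkk}, and Lokshtanov and Nederlof \cite{lokshtanov-nederlof} extract a coefficient from a circuit of such products in polynomial space. Sheldon, Winner and Sujono \cite{sheldon} treat nested derivatives of univariate functions.

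These methods do not give our bounds for nested reverse derivatives. There the direction used at one level is computed from the results of the levels inside it, and replacing a reverse derivative by forward ones costs a factor of the dimension. The general methods that we know of apply a first-order transformation once per level \cite{pearlmutter-siskind,abadi-plotkin,nested-revisited}; see also \cite{biggin-lemay} for the reverse form of the Fa\`a di Bruno formula. To our knowledge, no dimension-independent bound with base below $3$ was known for arbitrary nesting. Our gain in time is asymptotic in $k$, and we make no claim about floating-point stability.

\section{Background: reverse derivatives and truncated series}

We work with smooth partial maps $f:\R^n\pto\R^m$ with open domains. These form the standard example of a reverse differential restriction category \cite{rdc,cgp}. No category theory is needed for the proofs.

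\subsection{Forward and reverse derivatives}

Writing $J_f$ for the Jacobian, the forward and reverse derivatives of $f$ are
\[
 D[f](x,w)=J_f(x)\,w,\qquad R[f](x,v)=J_f(x)^{T}v .
\]
Both are defined exactly when $f(x)$ is.

\begin{definition}
The \textbf{gradient form} of $f:\R^n\pto\R^m$ is the map $G[f]:\R^{n+m}\pto\R^{n+m}$ given by
\[
 G[f](x,v)=\bigl(R[f](x,v),\,f(x)\bigr).
\]
\end{definition}

\begin{lemma}\label{lem:symmetry}
$R[G[f]]=D[G[f]]$.
\end{lemma}
\begin{proof}
$G[f]$ is the gradient of $(x,v)\mapsto\langle v,f(x)\rangle$. Its Jacobian is thus a Hessian, which is symmetric.
\end{proof}

This one equation contains the two facts that \textbf{[RD.6]} and \textbf{[RD.7]} are meant to express: transposing twice changes nothing, and mixed partial derivatives commute.

\subsection{Truncated series and difference quotients}

For $p\geq1$ let $\R_p=\R[\eps]/(\eps^p)$; we call $p$ the \textbf{precision}. Truncation is a map $\R_{p+1}\to\R_p$, and multiplication by $\eps$ is an injective map $\R_p\to\R_{p+1}$.

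Let $h(z,\eps)$ be smooth on an open set $\Omega\subseteq\R^n\times\R$, and let $z\in\R_p^n$ have $(z(0),0)\in\Omega$. We write $h^{[p]}(z)$ for the Taylor expansion, modulo $\eps^p$, of $\eps\mapsto h(z(\eps),\eps)$. By the chain rule, the result is the same if $z(\eps)$ is replaced by any smooth curve with expansion $z$. Hence $(-)^{[p]}$ respects tupling, sums, truncation, and composites of the form $h_2(h_1(z,\eps),\eps)$. The constant term of $h^{[p]}(z)$ is $h(z(0),0)$. If $f$ does not depend on $\eps$, then $f^{[p]}$ is ordinary Taylor arithmetic and $f^{[1]}=f$.

The \textbf{difference quotient} of $h$ is
\[
 \Delta h(z,w,\eps)=\int_0^1 \frac{\partial h}{\partial z}(z+t\eps w,\eps)\,w\;dt .
\]
It is defined when $(z+t\eps w,\eps)\in\Omega$ for all $t\in[0,1]$. This is an open condition, it holds at $(z,w,0)$ whenever $(z,0)\in\Omega$, and $\Delta h$ is smooth where it is defined.

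\begin{lemma}\label{lem:quotient}
Let $h$ be as above.
\begin{enumerate}
\item $\Delta h(z,w,0)=D[h(-,0)](z,w)$.
\item Let $z,w\in\R_p^n$ with $(z(0),0)\in\Omega$, and let $\tilde z\in\R_{p+1}^n$ truncate to $z$. Then
\[
 h^{[p+1]}(\tilde z+\eps w)-h^{[p+1]}(\tilde z)=\eps\cdot(\Delta h)^{[p]}(z,w).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The first part is immediate. For the second, the fundamental theorem of calculus gives
$h(z+\eps w,\eps)-h(z,\eps)=\eps\,\Delta h(z,w,\eps)$ for real arguments. Substitute polynomial representatives of $\tilde z$ and $w$, and expand modulo $\eps^{p+1}$.
\end{proof}

We call the following operations \textbf{elementary}: real constants, $+$, $-$, $\times$, reciprocal, $\exp$, $\log$, square root, $\sin$ and $\cos$, each on its natural open domain. For an elementary $f$, fast multiplication and Newton iteration compute $f^{[p]}$ with $O(p\log(2p))$ real operations in space $O(p)$ \cite{brent,brent-kung}. The same holds for $R[f]^{[p]}$, since $R[f]$ is a composite of boundedly many elementary operations.

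\section{Nested traces}\label{sec:traces}

\subsection{The language}

We use the language of \cite{abadi-plotkin} in the form called $\sdpl^+$ in \cite{cgp}. Its types are finite products of $\real$. Its terms are built from variables, constants, $+$, primitives $\op(m)$, tuples, projections, \texttt{let}, \texttt{if}, \texttt{while}, first-order recursive functions without global variables, and the construct
\[
 v.\rd(x.m)(a),
\]
which denotes the reverse derivative of $m$ with respect to $x$, at the point $a$, applied to $v$. The body $m$ is an arbitrary term. It may have other free variables, contain further derivatives, and make recursive calls.

A \textbf{smooth interpretation} assigns to each primitive a smooth partial map, and to each predicate two disjoint open sets on which it is true and false. We use the same name for a primitive and its map, and write $\op_R$ for $R[\op]$. Constants and $+$ count as primitives. Every term $m$ with no free function variables then denotes a smooth partial map $\den m$ \cite{abadi-plotkin,cgp}.

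\subsection{Runs and blocks}

The trace terms of \cite{abadi-plotkin} contain neither control structures nor derivatives. Ours drop the control structures but keep the derivatives.

\begin{definition}
A \textbf{block} consists of a list of real input variables, a finite list of instructions, and a list of output variables. Each instruction assigns to a tuple $y$ of fresh variables, and has one of the forms
\[
 y:=\op(u)\qquad\text{or}\qquad y:=G[Q](u),
\]
where $u$ is a list of earlier variables and $Q$ is a smaller block. Reading $G[Q]$ as $G[\den Q]$, a block $P$ denotes a smooth partial map $\den P$.
\end{definition}

The \textbf{run} of a term at a real input is its call-by-value execution, during which a block is recorded. Applying a primitive records an instruction of the first kind. Tests, function calls, bindings, tupling and projections record nothing. To run $v.\rd(x.m)(a)$, we run $a$ and $v$, and then run the body $m$ \emph{once}, with $x$ bound to the value of $a$. The body records its own block $Q$ with inputs $(\gamma,x)$, where $\gamma$ lists the reals in its other free variables. We then record $y:=G[Q](\gamma,a,v)$, and the result is the part of $y$ in the positions of $x$.

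\begin{lemma}\label{lem:trace}
If the run of $m$ at an input terminates and records $P$, then $\den m$ and $\den P$ are defined and equal on a neighbourhood of that input.
\end{lemma}
\begin{proof}
We use induction on the run. A test has the same outcome on a neighbourhood, since its argument is continuous and its two truth sets are open. A loop or recursive function has the same denotation as its unfolding. If two maps agree near $(\gamma,a)$, then their reverse derivatives agree near $(\gamma,a,v)$. The other constructs are composition and tupling.
\end{proof}

\begin{definition}
The \textbf{depth} of a step of a run is the number of derivative bodies in progress when it is taken. Its \textbf{size} is one more than the number of reals it reads or writes; for a derivative these are the components of $\gamma,a,v$ and $y$. We write $S_j$ for the total size of the steps of depth $j$. The run has size $S=\sum_jS_j$, and its depth $k$ is the largest depth of a step.
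\end{definition}

Thus $S$ is what the program would cost if a derivative were no more expensive than its body. We measure time and memory on a random-access machine with unit-cost elementary real operations, and charge a test its size.

\section{Evaluation by formal differences}\label{sec:eval}

\subsection{The evaluator}

Let $P$ be a block with $n$ inputs and $m$ outputs, and let $(x,v)\in\R_p^{n+m}$. The procedure $\Grad(P,(x,v),p)$ gives every variable $y$ of $P$ a value in $\R_p$ and an adjoint $\bar y\in\R_p$.

\begin{description}
\item[Forward sweep:] Give the inputs the values $x$, and take the instructions in order.
 \begin{itemize}
 \item For $y:=\op(u)$, set $y=\op^{[p]}(u)$.
 \item For $y:=G[Q](u)$, let $\tilde u$ be $u$ with a zero coefficient of $\eps^p$ appended. Compute and keep
 \[ Y=\Grad(Q,\tilde u,p+1), \]
 and set $y=Y\bmod\eps^p$.
 \end{itemize}
\item[Backward sweep:] Set all adjoints to $0$, add $v$ to the adjoints of the outputs, and take the instructions in reverse order.
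 \begin{itemize}
 \item For $y:=\op(u)$, add $\op_R^{[p]}(u,\bar y)$ to $\bar u$.
 \item For $y:=G[Q](u)$, compute
 \[ Y'=\Grad(Q,\tilde u+\eps\bar y,p+1), \]
 and add $(Y'-Y)/\eps$ to $\bar u$.
 \end{itemize}
\item[Result:] Return the adjoints of the inputs and the values of the outputs. Discard everything else.
\end{description}

The outermost block is evaluated over the reals by a forward sweep alone, with $y:=G[Q](u)$ computed as $\Grad(Q,u,1)$.

It is \emph{not} true that $\Grad(P,-,p)$ computes $G[\den P]^{[p]}$. Consider the third derivative of a primitive $x^4$, written as three nested derivatives. The middle level runs at precision $2$, and its value for the second derivative is
\[
 \frac{4(x+\eps)^3-4x^3}{\eps}\equiv 12x^2+12x\eps ,
\]
where the true expansion is $12x^2$. The outer level also evaluates it at $x+\eps$, obtaining $12x^2+36x\eps$. The spurious term $12x\eps$ occurs in both values, and the quotient is the correct $24x$. The next proposition explains why this always happens.

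\subsection{Correctness}

\begin{proposition}\label{prop:correct}
For every block $P$ there is a smooth map $H_P(x,v,\eps)$, defined on an open set containing every $(x,v,0)$ with $x$ in the domain of $\den P$, such that for those $x$:
\begin{enumerate}
\item $H_P(x,v,0)=G[\den P](x,v)$;
\item for every $p\geq1$ and every $z$ with constant term $(x,v)$, we have $\Grad(P,z,p)=H_P^{[p]}(z)$. Moreover, the constant term of each value computed in the forward sweep is the value of that variable of $P$ at $x$.
\end{enumerate}
\end{proposition}
\begin{proof}
We use induction on $P$. Define $H_P$ by performing the two sweeps over the reals, with $\eps$ as an additional real variable, as follows. An instruction $y:=\op(u)$ sets $y=\op(u)$ and later adds $\op_R(u,\bar y)$ to $\bar u$. An instruction $y:=G[Q](u)$
\[
 \text{sets } y=H_Q(u,\eps)\quad\text{and later adds}\quad \Delta H_Q(u,\bar y,\eps)\ \text{ to }\bar u .
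\]
This is a composite of smooth maps with open domains, and it does not depend on $p$.

Put $\eps=0$. By the induction hypothesis the forward sweep computes the true values of the variables of $P$. By Lemma \ref{lem:quotient}(1), the induction hypothesis and Lemma \ref{lem:symmetry},
\[
 \Delta H_Q(u,\bar y,0)=D[G[\den Q]](u,\bar y)=R[G[\den Q]](u,\bar y).
\]
So every step is defined, and the backward sweep is ordinary reverse accumulation for $P$, with each $G[\den Q]$ regarded as a primitive. By the reverse chain rule it yields $R[\den P](x,v)$. This proves (1).

Since $(-)^{[p]}$ respects composition, $H_P^{[p]}$ is computed by applying $(-)^{[p]}$ to each step in the definition of $H_P$. For a primitive this is what $\Grad$ does. For a nested instruction, $\tilde u$ and $\tilde u+\eps\bar y$ have the same constant term as $u$, so the induction hypothesis gives
\[
 Y=H_Q^{[p+1]}(\tilde u),\qquad Y'=H_Q^{[p+1]}(\tilde u+\eps\bar y).
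\]
Hence $Y\bmod\eps^p=H_Q^{[p]}(u)$. By Lemma \ref{lem:quotient}(2), $Y'-Y$ is divisible by $\eps$, with quotient $(\Delta H_Q)^{[p]}(u,\bar y)$. Thus $\Grad$ performs exactly the required steps. Taking constant terms recovers the computation at $\eps=0$, which completes (2).
\end{proof}

In particular $\Grad(Q,u,1)=G[\den Q](u)$, so the outermost block is evaluated exactly.

The blocks need not be known in advance. To evaluate a term, we carry out each forward sweep by interpreting the corresponding body on series, recording its instructions as they occur and deciding every test on constant terms. Proposition \ref{prop:correct}, applied to the instructions recorded so far, shows that these constant terms are the real values of the run. So every visit to a body takes the same branches, makes the same recursive calls, and stays in the domains of the primitives. We call this \textbf{the evaluator}.

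\subsection{Cost}

\begin{theorem}[Cost of nested differentiation]\label{thm:main}
Fix a smooth interpretation of $\sdpl^+$, and suppose that the run of a term $m$ at some input terminates. Then the evaluator returns the exact value of $\den m$ at that input, and the following hold.
\begin{enumerate}
\item Each application of a primitive $\op$ at depth $j$ gives rise to exactly $2^j$ calls. For $j=0$ this is one call of $\op$. For $j\geq1$ there are $2^{j-1}$ calls of $\op^{[j]}$ and $2^{j-1}$ calls of $\op_R^{[j]}$.
\item Apart from these calls, the evaluator uses time $O\bigl(\sum_j2^j(j+1)S_j\bigr)$ and memory $O\bigl(\sum_j(j+1)S_j\bigr)$.
\item If all primitives are elementary, the total time is $O\bigl(\sum_j2^j(j+1)\log(j+2)\,S_j\bigr)$, with the same bound on memory. For a run of size $S$ and depth $k\geq2$ this gives
\[
 \text{time } O(2^k\,k\log k\cdot S)\qquad\text{and}\qquad\text{memory } O(kS).
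\]
\end{enumerate}
All implied constants are absolute.
\end{theorem}
\begin{proof}
Exactness follows from Lemma \ref{lem:trace} and Proposition \ref{prop:correct}.

A body whose steps have depth $1$ is visited once, at precision $1$. Each visit to a body makes two visits to each body directly inside it, at precision one higher. So a body whose steps have depth $j\ge1$ is visited $2^{j-1}$ times, always at precision $j$. In each visit, a primitive instruction causes one call in each sweep. This proves (1).

The remaining work of a visit consists of tests and of copying, adding, subtracting and shifting series of length at most $j+1$. It costs $O(j+1)$ for each unit of size of the body's own steps. We charge the handling of a body's inputs and outputs to the derivative step that encloses it, which changes only the constant. Summing over visits gives the bound on time in (2).

At any moment there is at most one active visit at each depth. It holds its interpreter stack, its own instructions with their values and adjoints, and one saved result $Y$ for each nested instruction. Nothing else survives from a finished inner visit. So depth $j$ accounts for $O((j+1)S_j)$ memory, proving (2). For (3), a call at precision $j$ takes time $O(j\log(2j))$ and space $O(j)$.
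\end{proof}

If a primitive is supplied only through its higher derivatives at real arguments, the calls on series can be simulated.

\begin{corollary}\label{cor:real}
An application of $\op$ at a point $x$ and at depth $j\geq1$ can be handled with $O(2^jj^3)$ evaluations of the forms
\[
 \partial^i\op(x)(h,\dots,h)\qquad\text{and}\qquad\partial_x^i\op_R(x,w)(h,\dots,h),\qquad i<j,
\]
at real vectors $h$ and $w$, together with rational linear combinations of vectors.
\end{corollary}
\begin{proof}
Let $h(\eps)$ and $w(\eps)$ be polynomials of degree less than $j$, with $h(0)=0$. By Taylor's theorem,
\[
 \op_R^{[j]}(x+h,w)\equiv\sum_{i<j}\frac1{i!}\,\partial_x^i\op_R(x,w(\eps))\bigl(h(\eps),\dots,h(\eps)\bigr)\pmod{\eps^j}.
\]
As $\op_R$ is linear in $w$, the right side is a polynomial in $\eps$ of degree less than $j^2$. Interpolate it from $j^2$ rational values of $\eps$, using $j$ evaluations for each. The same argument applies to $\op^{[j]}$.
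\end{proof}

\section{Optimality of the number of calls}\label{sec:lower}

We now allow any algorithm at all, with unlimited computation and randomness, and restrict only its access to one primitive. The hard primitives will be linear maps $x\mapsto Ax$ with $A$ symmetric. A \textbf{query of width $s$} names $s$ vectors and receives their images under $A$.

For such a primitive, a call of $\op$, $\op_R$, $\op_{RR},\dots$ at real arguments is answered by a query of width $1$. A call on series of precision $p$ has width $p$, and a call on $k$-fold dual numbers has width $2^k$. As $s$ is arbitrary below, the theorem covers all of these kinds of call.

\begin{theorem}[Lower bound for black-box primitives]\label{thm:lower}
Let $j_1,\dots,j_T\geq0$ and $s\geq1$ be integers, let $\delta>0$, and put $N=\sum_i2^{j_i}$. There are a dimension $n$, a term $m$ without loops, tests or recursion, an input, and a distribution of symmetric orthogonal $n\times n$ matrices $A$ with the following properties.
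\begin{enumerate}
\item The term uses constants, $+$, $\times$ and a primitive $\op:\real^n\to\real^n$. Its run applies $\op$ exactly $T$ times, at depths $j_1,\dots,j_T$.
\item When $\op$ is interpreted by $A$, the value of $m$ at the input is a unit vector.
\item Every randomized algorithm that makes fewer than $N$ adaptive queries of width $s$ estimates this vector with mean squared error at least $1-\delta$.
\end{enumerate}
\end{theorem}

By Theorem \ref{thm:main}, the evaluator finds the vector exactly with $N$ calls.

\begin{proof}
\emph{The term.} Let $B$ be a fixed symmetric permutation matrix, to be chosen below. Define
\[
 m_0(x)=\op(x),\qquad
 m_{j+1}(x)=\tfrac12.\rd\bigl(z.\ \texttt{let}\ y=m_j(z)\ \texttt{in}\ \langle y,By\rangle\bigr)(x).
\]
The primitive occurs once in $m_j$, at depth $j$. If $m_j$ denotes a symmetric matrix $W$, then $m_{j+1}$ denotes the gradient of $\frac12\langle Wz,BWz\rangle$, which is the symmetric matrix $WBW$. Hence $\den{m_j}=(AB)^{2^j-1}A$. Let $m$ apply $m_{j_1},\dots,m_{j_T}$ in succession, with $B$ between consecutive terms. Then $\den m=(AB)^{N-1}A$, and (1) holds.

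\emph{The distribution.} Split $\R^n$ into layers $1,\dots,2N$, each a copy of $\R^d$. Let $U_1,\dots,U_N$ be independent, uniformly distributed orthogonal $d\times d$ matrices. Let $A$ send layer $2i-1$ to layer $2i$ by $U_i$, and layer $2i$ to layer $2i-1$ by $U_i^T$. Let $B$ exchange layers $2i$ and $2i+1$ for $1\le i<N$, and fix the first and last layers. The input is a fixed unit vector $b_0$ in layer $1$. Writing $b_i=U_ib_{i-1}$, the output is $b_N$ in layer $2N$. This gives (2).

\emph{What the queries reveal.} We may fix the algorithm's random choices and assume that it makes exactly $N-1$ queries. Each query amounts to $s$ products with every $U_i$ and $s$ products with every $U_i^T$. Along with the answer to query $r$ we also reveal $b_r=U_rb_{r-1}$. Since $b_{r-1}$ is known by then, this is just one more product.

Let $K_i$ be the span of the vectors that have been submitted to $U_i$ or returned by $U_i^T$. Its dimension never exceeds $q=(2s+1)N$, and we take $d>q$. The answers so far say precisely what each $U_i$ does on $K_i$. By invariance of the uniform measure, and induction on the products, the $U_i$ are independent given these answers, and each is uniform among the orthogonal maps with the known restriction to $K_i$.

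For $0\leq r<N$, let $\alpha_r$ be the length of the projection of $b_r$ onto $K_{r+1}$ just after query $r$. Thus $\alpha_0=0$. Given everything revealed up to that moment,
\begin{equation}\label{eq:split}
 b_{r+1}=c+w,
\end{equation}
where $c$ is a known vector of length $\alpha_r$, and $w$ is uniform on the sphere of radius $\sqrt{1-\alpha_r^2}$ in the space $(U_{r+1}K_{r+1})^\perp$. This space has dimension at least $d-q$.

Suppose $r\leq N-2$, and let $\Pi$ be the projection onto $K_{r+2}$ as it stands after query $r+1$. The vectors in that query are already determined. So $\Pi$ depends only on $U_{r+2}$, and is conditionally independent of $w$. Now $w$ has mean $0$ and covariance at most $I/(d-q)$, while $\Pi$ has rank at most $q$. Therefore the conditional expectation of $\alpha_{r+1}^2$ is
\[
 \E\|\Pi c\|^2+\E\|\Pi w\|^2\ \leq\ \alpha_r^2+\frac q{d-q}.
\]
It follows that $\E\,\alpha_{N-1}^2\leq Nq/(d-q)$.

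Finally apply \eqref{eq:split} with $r=N-1$. The algorithm's estimate is determined by what has been revealed, and $w$ has conditional mean $0$. So the mean squared error is at least
\[
 \E\|w\|^2=1-\E\,\alpha_{N-1}^2\geq1-\frac{Nq}{d-q}.
\]
For large $d$ this is at least $1-\delta$.
\end{proof}

The theorem also shows how nested reverse derivatives differ from nested forward ones. Under $k$ forward derivatives, a single call on $k$-fold dual numbers serves an application of a primitive, in every dimension. Under $k$ reverse derivatives, $2^k$ successive calls may be needed, for any width fixed independently of the dimension.

\section{Limits of axiomatic improvements}\label{sec:axioms}

We end by comparing the evaluator with the improvements suggested in \cite[Section 6]{cgp}. These are to discard summands known to be zero, to simplify $\op_{RRR}$ by \textbf{[RD.6]}, to replace differentiation in a linear variable by substitution, and to expand by the Fa\`a di Bruno formula.

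\subsection{Evaluation without subtraction}

Call a straight-line program \textbf{subtraction-free} if it uses only $+$, $\times$ and nonnegative constants. The axioms \textbf{[RD.1--9]} and the product rule $\times_R((a,b),w)=(wb,wa)$ involve no negation, and no constant except $0$. Suppose that they are used to rewrite a term built from $0,1,+,\times$ and $\rd$ into a straight-line program in $+$ and $\times$. Any new constant that the derivation introduces can be replaced by $0$, so the result may be taken to be subtraction-free. The same is true of the computation performed on such a term by the usual nested dual numbers or tapes.

\begin{theorem}[Lower bound without subtraction]\label{thm:monotone}
For every $k\geq1$ and $N\geq k2^k$ there is a term built from variables, $0,1,+,\times$, \texttt{let} and $\rd$, whose run has depth $k$ and size $S=O(N^3)$, such that every subtraction-free program for its denotation has at least $3^kN^3$ multiplications. In particular such a program has size $\Omega(3^kS)$.
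\end{theorem}
\begin{proof}
Take real variables $x_{ab,I}$, $y_{ab,I}$, $z_{ab,I}$ for $1\leq a,b\leq N$ and $I\subseteq[k]=\{1,\dots,k\}$. Write $t^I=\prod_{i\in I}t_i$ and $X_{ab}=\sum_Ix_{ab,I}t^I$, and define $Y_{ab}$ and $Z_{ab}$ likewise. The term computes $\sum_{a,b,c}X_{ab}Y_{bc}Z_{ca}$ and differentiates it once in each $t_i$ at $0$. Its size is $O(N^3+k2^kN^2)=O(N^3)$, and it denotes
\[
 f=\sum_{a,b,c}\ \sum_{I\sqcup J\sqcup L=[k]}x_{ab,I}\;y_{bc,J}\;z_{ca,L}.
\]
There are $3^kN^3$ monomials, and any two variables of a monomial determine the third.

We now argue in the manner of Schnorr \cite{schnorr}. In a subtraction-free program for $f$, remove the instructions that compute $0$ or do not feed the output. Nothing cancels, so for each remaining instruction $g$ there is a monomial $w$ such that every monomial of $wg$ occurs in $f$. In particular $g$ is homogeneous.

Suppose that $g$ is the product of two instructions $\ell$ and $\ell'$ of degree one, so that $w$ is a variable. If $u,u'$ occur in $\ell$ and $u''$ occurs in $\ell'$, then $wuu''$ and $wu'u''$ both occur in $f$. They share two variables, so $u=u'$. The same holds for $\ell'$. Thus $g$ has just one monomial, and it divides just one monomial of $f$.

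Conversely, follow a monomial of $f$ backwards from the output through sums and multiplications by constants. We reach a product of a quadratic and a linear instruction. Following the quadratic factor in the same way, we reach a product of two linear instructions whose monomial divides the one we started from. So distinct monomials of $f$ lead to distinct multiplications.
\end{proof}

The factor $3^k$ is the one obtained by applying the product rule at each level. Rewriting by the axioms may help on particular programs, but it cannot improve this factor by more than a constant in the worst case.

\subsection{The higher chain rule}

Let $g_j:V^j\to W$ be the $j$th derivative of a map at a point, and let $u_I\in V$, for $\emptyset\neq I\subseteq[k]$, be the mixed partial derivatives of its argument. Applying the chain rule $k$ times, without permuting the arguments of any $g_j$, gives the Fa\`a di Bruno formula
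\[
 \Phi_k=\sum g_j(u_{I_1},\dots,u_{I_j}).
\]
The sum is over all partitions of $[k]$ into nonempty parts, listed so that $\min I_1<\dots<\min I_j$. The number of terms is the Bell number $\mathrm{Bell}(k)$, which grows faster than any exponential.

A \textbf{scheme} of length $r$ is a real linear combination of $r$ terms $g_j(\ell_1,\dots,\ell_j)$, where $j$ may vary from term to term and each $\ell_i$ is a real linear combination of the $u_I$. A scheme is \textbf{correct} for a class of multilinear maps if it equals $\Phi_k$ for all real vector spaces $V,W$, all $u_I$, and all $g_j$ in the class. The third part of the next proposition is the classical polarization argument, included for comparison.

\begin{proposition}\label{prop:faa}
Let $k\geq2$.
\begin{enumerate}
\item A scheme with only nonnegative coefficients that is correct for symmetric multilinear maps has length at least $\mathrm{Bell}(k)$.
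\item A scheme that is correct for all multilinear maps has length at least $(1+\sqrt2)^{k-3}$.
\item There is a scheme of length $O(2^kk^3)$ that is correct for symmetric multilinear maps.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) Take $V=W=\R$ and $g_j(a_1,\dots,a_j)=c_ja_1\cdots a_j$, and regard the $c_j$ and $u_I$ as indeterminates. Nothing cancels, so every monomial of a nonzero term $c_j\ell_1\cdots\ell_j$ corresponds to a partition of $[k]$. Any part of a partition is determined by the others. So each $\ell_i$ contains only one variable, and each term accounts for only one partition.

(2) Take the $u_I$ to be a basis of $V$, and take $g_j$ to be the tensor product map into the tensor algebra of $V$. The number of terms involving $g_{2q}$ is then at least the rank of the tensor $\sum u_{I_1}\otimes\dots\otimes u_{I_{2q}}$. This is at least the rank of the matrix $M_q$ of its coefficients, with rows indexed by $(I_1,I_3,\dots,I_{2q-1})$ and columns by $(I_2,I_4,\dots,I_{2q})$.

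Consider the tilings of $1,\dots,k$ by dominoes, red squares and blue squares that begin with a domino. Let $\omega$ be such a tiling, with dominoes $\{a_i,a_i+1\}$ for $a_1<\dots<a_q$. Put $a_i$ in $I_{2i-1}$ and $a_i+1$ in $I_{2i}$, and add the red squares to $I_1$ and the blue squares to $I_2$. This is a correctly listed partition, so $\omega$ determines a row and a column of $M_q$ that meet in a $1$.

Suppose that the row of $\omega$ meets the column of $\omega'$ in a nonzero entry. The order of the minima gives $a_i<a_i'+1$, that is, $a_i\leq a'_i$, for all $i$. If $\sum a_i=\sum a_i'$, the dominoes therefore coincide. In that case the red squares of $\omega$ and the blue squares of $\omega'$ partition the remaining positions, so $\omega=\omega'$. Ordering the tilings by $\sum a_i$ thus exhibits a triangular submatrix of $M_q$ with unit diagonal.

Summing over $q$, the length of the scheme is at least the total number of these tilings. This is $P_{k-2}$, where $P_0=1$, $P_1=2$ and $P_n=2P_{n-1}+P_{n-2}$. By induction $P_n\geq(1+\sqrt2)^{n-1}$.

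(3) Let $h(t)=\sum_It^Iu_I$ and $F(t)=\sum_{j=1}^kg_j(h(t),\dots,h(t))/j!$. By symmetry, $\Phi_k$ is the coefficient of $t_1\cdots t_k$ in $F$. Writing $1_U$ for the indicator vector of $U$, the sum
\[
 \sum_{U\subseteq[k]}(-1)^{k-|U|}F(\eps1_U)
\]
retains exactly the monomials of $F$ that involve every $t_i$. Its coefficient of $\eps^k$ is therefore $\Phi_k$. It has degree at most $k^2$ in $\eps$, so that coefficient is a linear combination of $k^2+1$ of its values, each of which is a scheme of length at most $k2^k$.
\end{proof}

For schemes, this answers the question about the Fa\`a di Bruno formula raised in \cite{cgp}. With only the additive structure of a reverse differential category, the formula cannot be shortened at all, even using symmetry. With real coefficients, the symmetry expressed by \textbf{[RD.7]} saves an exponential factor.

Two questions remain. We do not know whether the factor $k\log k$ in Theorem \ref{thm:main} can be removed. Also, Theorem \ref{thm:lower} concerns black-box primitives, and does not exclude a base below $2$ for programs whose primitives are all elementary. Taking $B$ to be the identity in its proof shows what such an overhead would entail: for some $\eta>0$, one could compute $A^Nx$, for any sparse symmetric matrix $A$ and any power of two $N$, at the cost of $O(N^{1-\eta})$ products with $A$.

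\end{document}
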